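# Dynamic Collective Choice: The Cost of Learning While Moving

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear quadratic collective choice problem in which $N$ cooperating agents choose among finitely many destinations over a horizon $T$. Their initial states and parameters are drawn independently from an unknown, compactly supported distribution. They can learn it only while moving, through random pairwise meetings at rate $\rho$ per agent. We study the minimax regret per agent relative to the centralized optimum. If the initial states have bounded densities and the coupling matrix satisfies the convexity condition of Salhab, Le Ny and Malhamé, the regret is $O(1/\rho)$ uniformly in $N$. For every other coupling matrix, there are such instances where it vanishes if and only if $\rho/\log N\to\infty$. For identical controllable agents with an initial density of unknown location, we identify the limiting regret when $1\ll\rho\le(1-\epsilon)T^{-1}\log N$. As the range of possible locations grows, it tends to the largest duality gap of the planner's problem with prescribed terminal mean. A common random seed removes the obstruction: with bounded densities, the regret is then $O(\log\rho/\rho)$ for every coupling matrix.

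## I. Introduction

Discrete choice theory describes how individuals select one of finitely many alternatives [1], possibly under the influence of their peers [2]. In its dynamic version, choosing an alternative means moving towards it. A swarm of robots, for example, may have to divide itself among several sites while staying grouped. Hesitation is then expensive, since a robot that commits late must spend more effort to arrive on time.

The Mean Field Games methodology gives decentralized strategies for large cooperative populations [3]. Salhab, Le Ny and Malhamé [4] applied it to dynamic collective choice. They proved asymptotic social optimality when a matrix $L$, determined by the coupling, is positive semidefinite. Their strategies, like those of the later congestion model [5], require every agent to know the distribution of the population. They left open what happens when the agents must learn this distribution on their way, over a random communication graph.

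The main contribution of this paper is an answer to that question for uniformly random pairwise meetings. The agents are sampled independently from a compactly supported distribution, and each has $\rho$ meetings per unit time on average.

1. If $L\succeq0$ and the initial states have bounded densities, the regret per agent is $O(1/\rho)$ for every $N$. Without either assumption, it is $O(\log N/\rho)$ (Theorem 3).
2. Suppose the agents have identical parameters and controllable dynamics, and their initial density has an unknown location. For $1\ll\rho\le(1-\epsilon)T^{-1}\log N$, the minimax regret converges to the planner's largest duality gap, as first $N$ and then the range of locations grow (Theorem 10).
3. If this gap is positive and the range is large enough, the regret vanishes if and only if $\rho/\log N\to\infty$ (Theorem 11). Such instances exist for every coupling with $L\not\succeq0$ (Theorem 12).
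4. With bounded densities and a random seed shared in advance, the regret is $O(\log\rho/\rho)$ for every coupling and every $N$ (Theorem 4).

Thus the condition $L\succeq0$ of [4] characterizes the couplings for which, with bounded densities and no common seed, a communication rate independent of $N$ always suffices. Each of the three orders is attained on some instance, the last two for $\rho$ up to a power of $N$. The lower bounds allow unlimited messages, computation and private randomization. They hold even when every agent's estimate is consistent at every positive time, because the agents must also agree on which optimum to pursue.

Learning in mean field models has been studied in other forms. Kizilkale and Caines [6] obtain asymptotic equilibria for long run average costs, with each agent observing a growing random subpopulation. Jin et al. [7] correct erroneous information about the initial mean field. Benjamin and Abate [8] let cooperating agents exchange policies and estimates over a network. To our knowledge, these works do not give minimax bounds on the cost of learning. When the distribution is known, private randomization suffices in a broad class of infinite exchangeable teams [9]. Our lower bounds show that this can fail when it is unknown.

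Several of our ideas have precedents. The time scale $\log N/\rho$ is that of rumor spreading [10]. Continuity as an obstacle to discrete decisions is Lamport's Buridan principle [11], and topological obstructions of this kind appear in replicable learning [12]. Our use of a seed follows [13] and the correlated sampling from a Gibbs distribution in [14]. The distance from a function to its convex envelope is the lack of convexity of Aubin and Ekeland [15]. Its identification with a minimax regret appears to be new.

Section II formulates the model. Section III constructs strategies for general populations. Section IV proves the lower bounds and the duality gap formula. Section V treats an explicit binary choice problem, and Section VI concludes.

## II. Mathematical Model

As in [4], there are $N\ge2$ agents with dynamics $\dot x_i=A_ix_i+B_iu_i$, initial states $x_i^0\in\mathbb R^n$, and social cost
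$$
J_{soc}(u)=\sum_{i=1}^N\Big[\int_0^T\Big(\frac q2|x_i-Zx^{(N)}|^2+\frac{r_i}2|u_i|^2\Big)dt+\min_{1\le j\le l}\frac{M_{ij}}2|x_i(T)-p_j|^2\Big].\tag{1}
$$
Here $x^{(N)}=\frac1N\sum_ix_i$, the weights $q,r_i,M_{ij}$ are positive, and the destinations $p_j$ are distinct. The minimum of (1) over square integrable controls is $J^*$.

Let $L=Z^TZ-Z-Z^T$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2[0,T]$. Then
$$
J_{soc}(u)=\sum_ic_i(u_i)+\frac{qN}2\langle x^{(N)},Lx^{(N)}\rangle,\tag{2}
$$
where $c_i$ is the bracket in (1) with $Z=0$.

The *type* of agent $i$ is $\xi_i=(x_i^0,\theta_i)$, where $\theta_i=(A_i,B_i,r_i,M_{i1},\dots,M_{il})$. It lies in $\mathbb B\times\Theta$, with $\mathbb B$ a closed ball and $\Theta$ compact. The types are independent with law $\mu$. The agents know only that $\mu$ belongs to a class $\mathcal P$. The next assumption is used only where stated.

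**Assumption 1.** The conditional law of $x^0$ given $\theta$ has a density, bounded uniformly over $\theta$ and $\mu\in\mathcal P$.

Each pair of agents meets at the times of an independent Poisson process of rate $\rho/(N-1)$, where $\rho\ge2$. Each agent also holds a private random seed. Types, seeds and meetings are independent. At a meeting, the two agents exchange everything they know.

Formally, write $(j,t')\to(i,t)$ if $j=i$, or if a chain of meetings at increasing times in $(t',t]$ leads from $j$ to $i$. Let $I_i(t)=\{j:(j,0)\to(i,t)\}$. The *view* of $i$ at time $t$ consists of:

- the labels, types and seeds of the agents in $I_i(t)$;
- every meeting at a time $t'\le t$ involving an agent $j$ with $(j,t')\to(i,t)$.

**Definition 1.** A *protocol* specifies $u_i(t)$ as a measurable function of $i$, $t$ and the view of $i$ at time $t$. It may depend on $N$, $\rho$ and $\mathcal P$. Its regret and the minimax regret are
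$$
\mathrm{Reg}(\mu)=\frac1N\,\mathbb E\big[J_{soc}(u)-J^*\big],\qquad R(N,\rho)=\inf_{\text{protocols}}\ \sup_{\mu\in\mathcal P}\mathrm{Reg}(\mu).
$$
We write $R^c(N,\rho)$ when every view also contains a common seed, independent of everything else.

Positive constants $c,C$ may change from line to line. They depend on the model data, but never on $N$ or $\rho$. In upper bounds they are uniform in $\mu$.

## III. Decentralized Learning Strategies

### A. Preliminaries

Let $K(t)$ be the pure birth process with $K(0)=1$ and rate $\rho k(N-k)/(N-1)$ in state $k$.

**Lemma 1.** For each $t$, both $|I_i(t)|$ and $|\{j:(i,0)\to(j,t)\}|$ have the law of $K(t)$. Moreover,
$$
\int_0^\infty\mathbb P(K(t)=k)\,dt\le\frac1\rho\Big(\frac1k+\frac1{N-k}\Big)\quad(k<N),\qquad \mathbb P(K(t)>k)\le(1-e^{-\rho t})^k.\tag{3}
$$

*Proof.* A set of $k$ informed agents grows at the stated rate. Reversing time on $[0,t]$ turns $I_i(t)$ into such a set. The integral is the mean holding time in state $k$. Finally, $K$ is dominated by the birth process with rates $\rho k$, which is geometric with mean $e^{\rho t}$ at time $t$. ∎

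For a path $v\in L_2$, consider the single agent problem
$$
V_j(\xi,v)=\min_u\Big\{\frac q2\|x\|^2+q\langle v,x\rangle+\frac r2\|u\|^2+\frac{M_j}2|x(T)-p_j|^2\Big\},
$$
with optimal control $u_j(\xi,v)$ and state $x_j(\xi,v)$. By the Riccati formulas, these are affine in $v$. In the supremum norm, they are bounded by $C(1+\|v\|)$ and $C$-Lipschitz in $v$. The value $V_j$ is concave in $v$, with gradient $qx_j$.

Let $\hat u(\xi,v)$ and $\hat x(\xi,v)$ correspond to the first index minimizing $V_j$. Let $\Delta(\xi,v)$ be the difference between the two smallest values $V_j$, with $\Delta=\infty$ if $l=1$.

For $d\in\{1,\dots,l\}^N$, let $J^d$ be (1) with agent $i$ assigned to $p_{d_i}$, and let $u^d$ minimize $J^d$. Then $J_{soc}=\min_dJ^d$.

**Lemma 2.**

(i) If $z$ is the mean path under $u^d$, then $u_i^d=u_{d_i}(\xi_i,Lz)$ and $\sup_t|u_i^d(t)|\le C$. For every $u$,
$$
c\sum_i\|u_i-u_i^d\|^2\le J^d(u)-J^d(u^d)\le C\sum_i\|u_i-u_i^d\|^2.\tag{4}
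$$

(ii) If $d$ is socially optimal, then $V_{d_i}(\xi_i,Lz)\le\min_jV_j(\xi_i,Lz)+C/N$.

(iii) Under Assumption 1, $\mathbb P(\Delta(\xi,v)\le\delta)\le C\sqrt\delta$, uniformly for $v$ in a bounded set.

*Proof.* The formula in (i) is the first order condition obtained from (2). The inequality $J^d(u^d)\le J^d(0)\le CN$ bounds $z$, and hence each control. Inequality (4) holds because $J^d$ is quadratic with Hessian between $cI$ and $CI$.

For (ii), switch agent $i$ to destination $j$ and control $u_j(\xi_i,Lz)$. If its path changes by $y$, the cost changes by $V_j-V_{d_i}+\frac q{2N}\langle y,Ly\rangle$. This must be nonnegative.

For (iii), fix $\theta$. Let $V_0$ and $y$ be the optimal value and terminal state without the terminal cost. Completing the square gives
$$
V_j=V_0+\tfrac12(y-p_j)^T(W+M_j^{-1}I)^{-1}(y-p_j),
$$
where $W\succeq0$ is a bounded Gramian. The map $x^0\mapsto y$ is affine, and its linear part is a closed loop transition matrix with bounded inverse.

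For $k\ne j$, the difference $P=V_k-V_j$ is therefore a polynomial of degree at most two in $x^0$. It is at least $c$ at the point where $y=p_j$, and this point lies in a fixed ball $\mathbb B'\supset\mathbb B$. The inequality of [16] gives
$$
\mathrm{vol}\{x\in\mathbb B':|P(x)|\le\delta\}\le4n\,\mathrm{vol}(\mathbb B')\big(\delta/\sup_{\mathbb B'}|P|\big)^{1/2}.
$$
Apply Assumption 1 and sum over the pairs $j,k$. ∎

### B. Planning for the Known Agents

In the first protocol, agent $i$ computes at time $t$ the social optimum on $[0,T]$ of the subpopulation $I_i(t)$, from its initial states. It applies the value at $t$ of its own open loop control in that optimum. Ties are resolved by ordering the agents lexicographically by type and then label, and taking the first optimal assignment.

**Theorem 3.** This protocol satisfies $\mathrm{Reg}(\mu)\le C\min\{1,\log N/\rho\}$. If $L\succeq0$ and Assumption 1 holds, then $\mathrm{Reg}(\mu)\le C/\rho$ for every $N$.

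*Proof.* Let $u^*$ be the selected optimum of the whole population. By (4),
$$
\mathrm{Reg}(\mu)\le\frac CN\sum_i\int_0^T\mathbb E|u_i(t)-u_i^*(t)|^2dt.\tag{5}
$$
The difference is bounded, and vanishes when $|I_i(t)|=N$. So (3) gives the first claim.

Now let $L\succeq0$, and let $\lambda$ maximize the strongly concave function
$$
\mathbb E\min_jV_j(\xi,L^{1/2}\lambda)-\frac q2\|\lambda\|^2.
$$
Its supergradients at zero are bounded, so $\|\lambda\|\le C$. Put $v=L^{1/2}\lambda$. Ties have probability zero by Lemma 2(iii), so the optimality condition is $\lambda=L^{1/2}\mathbb E\hat x(\xi,v)$.

For a population of $k$ agents with mean path $z$, (2) reads
$$
\frac{J_{soc}}k+\frac q2\|\lambda\|^2=\frac1k\sum_i\big[c_i(u_i)+q\langle v,x_i\rangle\big]+\frac q2\|L^{1/2}z-\lambda\|^2.
$$
Compare its optimum, with assignment $d$ and mean $z$, to the profile $\hat u(\xi_i,v)$, with mean $\hat z$. This yields
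$$
\frac1k\sum_i\big[V_{d_i}(\xi_i,v)-\min_jV_j(\xi_i,v)\big]+\frac q2\|L^{1/2}z-\lambda\|^2\le\frac q2\|L^{1/2}\hat z-\lambda\|^2.
$$
The right side has expectation at most $C/k$. Hence $\mathbb E\|Lz-v\|^2\le C/k$. The expected fraction of agents whose destinations differ in the two profiles is at most $C\sqrt\delta+C/(k\delta)$.

Take $\delta=k^{-2/3}$. By Lemma 2(i) and exchangeability, each agent satisfies
$$
\mathbb E\sup_t|u_i^d(t)-\hat u(\xi_i,v)(t)|^2\le Ck^{-1/3}.
$$
Conditionally on the meetings, apply this to $I_i(t)$ and to the whole population. Then (3) and (5) give
$$
\mathrm{Reg}(\mu)\le\frac C\rho\sum_{k<N}k^{-1/3}\Big(\frac1k+\frac1{N-k}\Big)\le\frac C\rho.\qquad∎
$$

**Remark 1.** The same proof gives $C/\rho$ if each agent retains at most $\lceil\rho^3\rceil$ types, including its own, chosen independently of their values. The size of its planning problem is then bounded independently of $N$.

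**Remark 2.** The order $1/\rho$ cannot be improved. Take identical agents with $n=l=1$, $A=0$, $B=1$, $p_1=0$ and $Z=3$, so that $L=3$. Then $u_i^*(t)=-b_1(t)x_i^0-b_2(t)x^{(N)}(0)$ with continuous gains, and $b_2(0)>0$ because the mean carries a larger state weight than the deviations.

Consider the uniform laws on $[0,2]$ and $[1,3]$. An agent in $[1,2]$ that has met nobody acts identically under both. For small $t$, the conditional means of its optimal control differ by at least $c$. It stays isolated until time $1/\rho$ with probability $1/e$. By (4), one of the two regrets is at least $c/\rho$.

### C. Common Randomness

**Theorem 4.** Under Assumption 1, $R^c(N,\rho)\le C\log\rho/\rho$ for every $Z$ and $N$.

*Proof.* Put $k_0=\lceil\rho^{10}\rceil$. If $N<k_0$, Theorem 3 suffices, so let $N\ge k_0$.

*A finite menu.* By Lemma 2(i), all optimal mean paths lie in a fixed bounded set of uniformly Lipschitz functions. This set has a $\rho^{-2}$-net $\mathcal Z$ in the supremum norm with $\log|\mathcal Z|\le C\rho^2$ [17].

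For $z\in\mathcal Z$, let $f_k(z)$ be the per agent social cost of a population of $k$ agents applying $\hat u(\xi_i,Lz)$. Let $f(z)$ be its limit as $k\to\infty$. By (2), $|\mathbb Ef_k-f|\le C/k$, and changing one type changes $f_k$ by at most $C/k$. The bounded differences inequality [18] gives
$$
\mathbb E\max_{\mathcal Z}|f_k-f|\le C\rho/\sqrt k.\tag{6}
$$

Let $z'$ be the net point nearest the optimal mean path. By Lemma 2(ii), an agent with $\Delta(\xi_i,Lz')>C\rho^{-2}$ has the same destination under $\hat u(\xi_i,Lz')$ as in the optimum. Its two controls then differ by at most $C\rho^{-2}$. By Lemma 2(iii) and the same concentration bound over $\mathcal Z$, the remaining agents form an expected fraction at most $C/\rho$. Thus (4) and (6) imply
$$
\min_{\mathcal Z}f\le\mathbb EJ^*/N+C/\rho.\tag{7}
$$

*A common selection.* The seed provides independent standard Gumbel variables $\zeta_z$, $z\in\mathcal Z$. Put $\beta=\rho^{-3}$, and let $z^\circ$ minimize $f(z)-\beta\zeta_z$. Its law is proportional to $e^{-f/\beta}$, so
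$$
\mathbb Ef(z^\circ)\le\min f+\beta\log|\mathcal Z|\le\min f+C/\rho.
$$
By (6) and (7), the profile $\hat u(\xi_i,Lz^\circ)$ has regret at most $C/\rho$.

A given $z$ wins by a margin exceeding $\beta b$ with probability
$$
\frac{e^{-f(z)/\beta}}{e^{-f(z)/\beta}+e^b\sum_{z'\ne z}e^{-f(z')/\beta}}\ge e^{-b}\,\mathbb P(z^\circ=z).
$$
So the winning margin is at most $\beta b$ with probability at most $b$. By (6) and independence of the seed, replacing $f$ by $f_{k_0}$ changes the winner with probability at most $C\rho^{-4}/\beta=C/\rho$.

*The protocol.* An agent that knows fewer than $k_0$ types applies zero control. Otherwise, it computes $f_{k_0}$ from the $k_0$ smallest labels it knows. It selects the minimizer $z$ of $f_{k_0}(z)-\beta\zeta_z$ and applies $\hat u(\xi_i,Lz)(t)$.

By (3), its control differs from $\hat u(\xi_i,Lz^\circ)$ for an expected time at most $C\log\rho/\rho$. On uniformly bounded controls, $J_{soc}/N$ is Lipschitz for the distance $\frac1N\sum_i\int|u_i-u_i'|\,dt$. The claim follows. ∎

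## IV. Limits of Decentralized Learning

Throughout this section we impose the following.

**Assumption 2.** All agents have the same parameters $(A,B,r,M_1,\dots,M_l)$, and $(A,B)$ is controllable.

Thus $\mu$ is the law of $x^0$. It belongs to the space $\mathcal M$ of probability measures on $\mathbb B$, which is compact for the Wasserstein distance $W_2$. Let $\mu^N$ be the empirical law of the initial states, and put $\varepsilon_N=N^{-1/(n+4)}$.

### A. The Planner's Duality Gap

Let $\phi(e)=\min_j\frac{M_j}2|e-p_j|^2$. For a trajectory of $\dot y=Ay+Bu$, define
$$
\ell(y,u)=\tfrac q2\|y\|^2+\tfrac r2\|u\|^2,\qquad\bar\ell(y,u)=\tfrac q2\|(I-Z)y\|^2+\tfrac r2\|u\|^2.
$$
Separating the means from the deviations gives
$$
\frac{J_{soc}}N=\bar\ell(x^{(N)},u^{(N)})+\frac1N\sum_i\big[\ell(x_i-x^{(N)},u_i-u^{(N)})+\phi(x_i(T))\big].\tag{8}
$$
Let $D(x,e)$ and $\bar D(x,e)$ be the minima of $\ell$ and $\bar\ell$ over trajectories from $x$ to $e$. They are nonnegative quadratic forms, and the optimal controls are linear in $(x,e)$.

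Suppose $\mu$ has mean $s$. A *plan* is a vector $e$ together with a random pair $(X,Y)$, where $X\sim\mu$, $\mathbb EY=0$ and $\mathbb E|Y|^2<\infty$. It sends an agent from $X$ to $e+Y$. Define
$$
F(\mu,e)=\inf_{(X,Y)}\Big\{\bar D(s,e)+\mathbb E\big[D(X-s,Y)+\phi(e+Y)\big]\Big\},\qquad F_*(\mu)=\min_eF(\mu,e).
$$
The expression in braces is the *value* of the plan. Thus $F(\mu,e)$ is the optimal cost of an infinite population whose terminal mean must equal $e$. Dualizing this constraint replaces $F$ by its convex envelope $\mathrm{co}F$ in $e$. The largest duality gap is therefore
$$
\Gamma(\mu)=\sup_e\big[F(\mu,e)-\mathrm{co}F(\mu,e)\big].\tag{9}
$$

Write $\bar D(x,e)=\bar D(x,0)+\bar D(0,e)-e^THx$. The optimal path from $0$ to $e$ solves a linear Hamiltonian system with initial costate $-H^Te$. If this costate vanishes, so does the path. Hence $H$ is invertible.

If $\nu$ is centered and $\nu_s$ is its translate by $s$, then
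$$
F(\nu_s,e)=F(\nu,e)-e^THs+\bar D(s,0).\tag{10}
$$
So translating the population tilts $F$ and leaves $\Gamma$ unchanged.

**Lemma 5.**

(i) $F$ is continuous, $F(\mu,e)\ge c|e|^2-C$, and $|F(\mu,e)-F(\mu',e)|\le C(1+|e|)W_2(\mu,\mu')$.

(ii) Agents who know $\mu$ can implement a plan independently, at an expected per agent cost within $C(1+\mathbb E|Y|^2)/N$ of its value.

(iii) $\mathbb EW_2(\mu^N,\mu)^2\le C\varepsilon_N^2$ and $|\mathbb EJ^*/N-F_*(\mu)|\le C\varepsilon_N$.

*Proof.* We have $\phi(y)\ge c|y|^2-C$, which gives the lower bound in (i). Comparing with $Y=0$ shows that nearly optimal plans satisfy $\mathbb E|Y|^2\le C(1+|e|^2)$. Keeping $Y$ and changing $e$ shows that $F$ is locally Lipschitz in $e$. Keeping $Y$ and coupling $X$ optimally to $X'\sim\mu'$ gives the last estimate.

For (ii), agent $i$ draws $Y_i$ from the conditional law given $X=x_i^0$. It applies the sum of the optimal controls for $\bar D(s,e)$ and $D(x_i^0-s,Y_i)$. The second components of the agents' trajectories are independent and centered. Taking expectations in (2) proves the claim.

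For (iii), partition $\mathbb B$ by cubes of side $\delta$ and match mass within the cubes. This gives $\mathbb EW_2^2\le C(\delta^2+\sqrt{\delta^{-n}/N})$, and we take $\delta=\varepsilon_N$. By (8), $J^*/N\ge F_*(\mu^N)$, and $F_*$ is Lipschitz by (i). The upper bound on $\mathbb EJ^*$ follows from (ii). ∎

**Theorem 6.** Under Assumption 2, for every $\epsilon>0$ there are protocols with $\mathrm{Reg}(\mu)\le\Gamma(\mu)+\epsilon$ for all $\mu\in\mathcal M$, whenever $N$ and $\rho$ are both sufficiently large.

*Proof.* We construct a plan that depends continuously on $\mu$.

*Terminal mean.* Cover $\mathcal M$ by finitely many small balls with centers $\mu_k$, and take a subordinate continuous partition of unity $\chi_k$. Let $e_k$ minimize $F(\mu_k,\cdot)$, and put $e(\mu)=\sum_k\chi_k(\mu)e_k$. For small enough balls, $F(\mu,e_k)\le F_*(\mu)+\epsilon/4$ whenever $\chi_k(\mu)>0$. By convexity of $\mathrm{co}F$,
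$$
F(\mu,e(\mu))\le F_*(\mu)+\Gamma(\mu)+\epsilon/4.
$$

*Deviations.* Any pair $(X,Y)$ can be realized as $Y=y(X,\omega)$, with $\omega$ uniform on $[0,1]$ and independent of $X$. By approximation in $L_2$, each $\mu'$ admits a continuous $y$ such that $y-\mathbb E_{\mu'}y$ is $\epsilon/8$-optimal for $F(\mu',e(\mu'))$. By continuity, $y-\mathbb E_\mu y$ is $\epsilon/4$-optimal for $F(\mu,e(\mu))$ for all $\mu$ near $\mu'$.

Take a finite subcover, with functions $y_k$ and a subordinate partition of unity $\chi'_k$. A second private uniform variable selects $k$ with probability $\chi_k'(\mu)$, and we set $Y=y_k-\mathbb E_\mu y_k$. This $Y$ is centered. It remains $\epsilon/4$-optimal, because for fixed $e$ the value is affine in the law of $(X,Y)$.

*Estimation.* At time $t$, agent $i$ evaluates the control of Lemma 5(ii) for this plan, with $\mu$ replaced by the empirical law of the initial states in $I_i(t)$. For each $t>0$, Lemmas 1 and 5 show that this estimate converges in probability as $N,\rho\to\infty$, uniformly in $\mu$.

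The selected index therefore agrees with the ideal one with probability tending to one. All other ingredients are bounded and uniformly continuous. So the expected cost approaches that of the ideal implementation, uniformly in $\mu$. Lemma 5 completes the proof. ∎

### B. Concentration of Population Averages

Without a common seed, population averages stay nearly deterministic until about time $\log N/\rho$. The views already overlap at half that time, so independence of the views would not give the correct constant.

**Lemma 7.** Suppose there is no common seed. Let $a_i$ be a square integrable, vector valued function of the view of $i$ at time $\tau$, and let $k=\lceil3e^{\rho\tau}\log N\rceil$. There is an event $\mathcal G$ of probability at least $1-N^{-2}$ such that
$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\Big|\sum_i(a_i-\mathbb Ea_i)\Big|^2\Big]\le2k\sum_i\mathbb E|a_i|^2.
$$

*Proof.* It suffices to treat scalars. Let $\Pi$ be the Poisson process of meetings on $[0,\tau]$. Put $O_j(t)=\{i:(j,t)\to(i,\tau)\}$, and note that $O_j(t)\subset O_j(0)$. Let $\mathcal G$ be the event that $|O_j(0)|\le k$ for all $j$. Its probability is at least $1-N^{-2}$ by (3). Write $f_i(\Pi)=\mathbb E[a_i\mid\Pi]$.

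*Types and seeds.* Given $\Pi$, reveal the agents' types and seeds one agent at a time. The $j$th martingale increment of $a_i$ vanishes unless $i\in O_j(0)$. Orthogonality of increments and the Cauchy–Schwarz inequality give, on $\mathcal G$,
$$
\mathbb E\Big[\Big(\sum_i(a_i-f_i)\Big)^2\Bigm|\Pi\Big]\le k\sum_i\mathrm{Var}(a_i\mid\Pi).
$$

*Meetings.* Reveal $\Pi$ backwards in time. The Poisson martingale representation [19, Theorem 1.1] gives
$$
f_i-\mathbb Ef_i=\int g_i\,d\hat\Pi,\qquad g_i(y)=\mathbb E\big[f_i(\Pi+\delta_y)-f_i(\Pi)\bigm|\text{meetings after }t\big].
$$
Here $y=(\{j,j'\},t)$ and $\hat\Pi$ is the compensated process. The integral is an $L_2$ isometry on predictable integrands. It is also a pathwise integral, since the intensity is finite.

If $i\notin O_j(t)\cup O_{j'}(t)$, adding $y$ does not change the view of $i$. This union is determined by the meetings after $t$, so $g_i(y)=0$ for such $i$.

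Multiply $\sum_ig_i$ by the predictable indicator that the union has at most $2k$ elements. Its integral is unchanged on $\mathcal G$. The isometry and the Cauchy–Schwarz inequality then yield
$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(\sum_i(f_i-\mathbb Ef_i)\Big)^2\Big]\le2k\sum_i\mathrm{Var}(f_i).
$$
Add the two estimates. The cross term vanishes because $\mathcal G$ depends only on $\Pi$. ∎

### C. A Lower Bound for Every Protocol

At time $\tau$, the optimal path for $\bar D(x,e)$ has the form $P_\tau x+Q_\tau e$. We use this to extrapolate a trajectory from $[0,\tau]$ to time $T$.

**Lemma 8.** For $0<\tau\le T$, the matrix $Q_\tau$ is invertible. Put $a(y)=Q_\tau^{-1}(y(\tau)-P_\tau y(0))$. There is $\eta>0$ such that every trajectory satisfies
$$
\bar\ell(y,u)\ge\bar D(y(0),y(T))+\frac\eta2|a(y)-y(T)|^2.\tag{11}
$$
We call such an $\eta$ *admissible* for $\tau$. Every $\eta>0$ is admissible for $T$. If $\operatorname{rank}B=n$, then $|Q_\tau^{-1}|\le C/\tau$ and $\eta=c\tau$ is admissible.

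*Proof.* If $Q_\tau e=0$, the optimal path from $0$ to $e$ is at $0$ at time $\tau$. By optimality it vanishes on $[0,\tau]$. It is analytic, so $e=0$.

Let $(y^\circ,u^\circ)$ be optimal with the same endpoints as $y$. Then
$$
\bar\ell(y,u)-\bar D(y(0),y(T))=\bar\ell(y-y^\circ,u-u^\circ)\ge\frac c\tau|y(\tau)-y^\circ(\tau)|^2=\frac c\tau\big|Q_\tau(a(y)-y(T))\big|^2.
$$
This proves (11). At $\tau=T$ we have $a(y)=y(T)$. Finally, $Q_\tau=\tau r^{-1}BB^TH^T+O(\tau^2)$, which gives the last claim. ∎

Fix a centered, compactly supported law $\nu$ with a density, and write $F(e)=F(\nu,e)$. Given $\tau$ and an admissible $\eta$, define
$$
\Phi_h(e)=F(e)-h^Te-\min_{e'}\big(F(e')-h^Te'\big),\qquad G_h(a)=\min_e\Big\{\Phi_h(e)+\frac\eta2|a-e|^2\Big\}.
$$
Put $a_i=a(x_i)$ and $\bar a=\frac1N\sum_ia_i$. Each $a_i$ is a function of the view of $i$ at time $\tau$. By (8) and (11),
$$
J_{soc}/N\ge F\big(\mu^N,x^{(N)}(T)\big)+\frac\eta2|\bar a-x^{(N)}(T)|^2.
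$$
If the regret is bounded by a constant, so is $\mathbb E|x^{(N)}(T)|^2$. Lemma 5 and (10) then imply, with or without a common seed,
$$
\mathrm{Reg}(\nu_s)\ge\mathbb EG_h(\bar a)-C\varepsilon_N,\qquad h=Hs.\tag{12}
$$
We will also use the following consequence of the Cauchy–Schwarz inequality, valid for any two probability laws:
$$
|\mathbb E_{\mathbb P}a-\mathbb E_{\mathbb P'}a|^2\le\big(\mathbb E_{\mathbb P}|a|^2+\mathbb E_{\mathbb P'}|a|^2\big)\,\|\mathbb P-\mathbb P'\|_1.\tag{13}
$$

**Lemma 9.** Let $e_0\in\mathbb R^n$, and let $h_0$ be a subgradient of $\mathrm{co}F$ at $e_0$. There is $S_0$, independent of $N,\rho,\tau,\eta$, such that if $\mathcal P\supset\{\nu_s:|s|\le S_0\}$, then
$$
R(N,\rho)\ge G_{h_0}(e_0)-C(\varepsilon_N+\gamma),\qquad\gamma=\Big(\frac{e^{\rho\tau}\log N}N\Big)^{1/2}.
$$
The constant $C$ is uniform over $\tau\in(0,T]$ and over admissible $\eta$ below any fixed bound.

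*Proof.* Put $g_0=\Phi_{h_0}(e_0)=F(e_0)-\mathrm{co}F(e_0)$, so that $G_{h_0}(e_0)\le g_0$. Set
$$
b=g_0+2+\max_{|v|=1}\Phi_{h_0}(e_0+v),\qquad S_0=|H^{-1}|(|h_0|+b).
$$
It suffices to consider a protocol whose worst regret $R'$ is at most $g_0$. We may also assume that $\varepsilon_N+\gamma$ is below a small constant, since otherwise the claim holds after enlarging $C$.

For $|h-h_0|\le b$, let $\alpha(h)$ be the expectation of $\bar a$ under $\nu_{H^{-1}h}$.

*Continuity and concentration.* Bounded regret implies $\frac1N\sum_i\mathbb E\|u_i\|^2\le C$. Applying (11) to each trajectory gives $\frac\eta N\sum_i\mathbb E|a_i|^2\le C$. Translation of a density is continuous in $L_1$, so (13) shows that $\alpha$ is continuous for each fixed $N$.

By Lemma 7, $\eta\,\mathbb E[\mathbf 1_{\mathcal G}|\bar a-\alpha(h)|^2]\le C\gamma^2$. The function $\sqrt{G_h}$ is $\sqrt{\eta/2}$-Lipschitz. Together with (12), this gives
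$$
G_h(\alpha(h))\le R'+C(\varepsilon_N+\gamma)\le g_0+1.\tag{14}
$$

*A difficult translation.* Consider the vector field $U(h)=\alpha(h)-e_0+(h-h_0)/\eta$. Let $h=h_0+bv$ with $|v|=1$, and let $e$ attain the minimum in $G_h(\alpha(h))$. Comparing $e$ with $e_0+v$ in the definition of $\Phi_h$ gives
$$
bv^T(e-e_0)\ge b-\Phi_h(e)-\Phi_{h_0}(e_0+v).
$$
Also, $bv^T(\alpha(h)-e)+b^2/\eta\ge-\frac\eta4|\alpha(h)-e|^2$. Adding these and using (14),
$$
(h-h_0)^TU(h)\ge b-G_h(\alpha(h))-\Phi_{h_0}(e_0+v)\ge1.
$$
So $U$ points outwards on the boundary of the ball. By Brouwer's theorem, it vanishes at some $h$ in the ball.

*The cost at this translation.* At this zero, $h-h_0=\eta(e_0-\alpha(h))$. By the choice of $h_0$,
$$
\min_e(F(e)-h^Te)\le\mathrm{co}F(e_0)-h^Te_0=\min_e(F(e)-h_0^Te)-(h-h_0)^Te_0.
$$
Thus $\Phi_h(e)\ge\Phi_{h_0}(e)+\eta(\alpha(h)-e_0)^T(e-e_0)$ for all $e$. Expanding the square gives
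$$
\Phi_h(e)+\frac\eta2|\alpha(h)-e|^2\ge\Phi_{h_0}(e)+\frac\eta2|e_0-e|^2.
$$
Hence $G_h(\alpha(h))\ge G_{h_0}(e_0)$, and (14) completes the proof. ∎

### D. Asymptotic Minimax Regret

We can now prove the main result.

**Theorem 10.** Suppose Assumption 2 holds. Let $\mathcal N$ be a nonempty family of centered laws with densities, supported in a common ball, and let $\mathcal P=\{\nu_s:\nu\in\mathcal N,\ |s|\le S\}$. If $\rho_N\to\infty$ and $\rho_NT\le(1-\epsilon)\log N$ for some $\epsilon>0$, then
$$
\lim_{S\to\infty}\liminf_{N\to\infty}R(N,\rho_N)=\lim_{S\to\infty}\limsup_{N\to\infty}R(N,\rho_N)=\sup_{\nu\in\mathcal N}\Gamma(\nu).
$$
If the suprema over $\nu$ and over $e$ in (9) are attained, then $R(N,\rho_N)$ converges to this value for every sufficiently large fixed $S$.

*Proof.* Theorem 6 and (10) give the upper bound for every $S$.

For the lower bound, fix $\nu$ and $e_0$, take $S\ge S_0$, and apply Lemma 9 with $\tau=T$. Since $\gamma\to0$, we get $\liminf_NR\ge G_{h_0}(e_0)$ for every $\eta>0$. The function $\Phi_{h_0}$ is continuous and nonnegative, so $G_{h_0}(e_0)\to F(e_0)-\mathrm{co}F(e_0)$ as $\eta\to\infty$. Take the supremum over $\nu$ and $e_0$. ∎

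If $\Gamma$ vanishes on $\mathcal P$, Theorem 6 shows that any diverging rate gives asymptotic social optimality. The next theorem treats a positive gap.

**Theorem 11.** Suppose Assumption 2 holds. Let $\nu$ be centered and compactly supported, with a density and with $\Gamma(\nu)>0$. There is $S_0$ such that the following hold whenever $\mathcal P\supset\{\nu_s:|s|\le S_0\}$.

(i) As $N\to\infty$, $R(N,\rho_N)\to0$ if and only if $\rho_N/\log N\to\infty$.

(ii) If $\operatorname{rank}B=n$, then $R(N,\rho)\ge c\min\{1,\log N/\rho\}$ for all large $N$ and all $\rho\le N^{1/(n+4)}$.

(iii) If $\operatorname{rank}B=n$ and the density has bounded variation, then $R^c(N,\rho)\ge c\log\rho/\rho$ for all large $\rho$ and all $N\ge\rho^{n+4}$.

*Proof.* Choose $e_0$ with $F(e_0)>\mathrm{co}F(e_0)$, and take $h_0,S_0$ from Lemma 9. Since $\Phi_{h_0}$ is bounded away from zero near $e_0$,
$$
G_{h_0}(e_0)\ge c\min\{1,\eta\}.
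$$

(i) Sufficiency follows from Theorem 3. If $\rho_N\le b\log N$ along a subsequence, apply Lemma 9 with the fixed time $\tau=\min\{T,1/(2b)\}$. Then $\gamma\to0$, so the regret stays bounded away from zero.

(ii) Apply Lemma 9 with $\tau=\min\{T,\log N/(4\rho)\}$ and $\eta=c\tau$. Then $\gamma\le C\varepsilon_N$, and $\varepsilon_N=o(\tau)$ uniformly in the stated range.

(iii) Since $F$ is continuous and superlinear, $\mathrm{co}F(e_0)$ is attained by a finite convex combination of points. Each of them is a zero of $\Phi_{h_0}$, whereas $e_0$ is not. So $\Phi_{h_0}$ has two distinct zeros $e_+$ and $e_-$.

Let $v$ be the unit vector along $e_+-e_-$. Put $\tau=\log\rho/(2\rho)$, $\eta=c\tau$ and $h_\pm=h_0\pm\eta v$. For large $\rho$, the corresponding translates $\nu_\pm$ belong to $\mathcal P$. We may assume that both regrets are at most $\tau$.

Apply (4) to the assignment $d$ realized by the protocol. Since $u^d$ is bounded, we get $\frac1N\sum_i\mathbb E\int_0^\tau|u_i|^2dt\le C\tau$. As $P_\tau=I+O(\tau)$ and $|Q_\tau^{-1}|\le C/\tau$, it follows that $\frac1N\sum_i\mathbb E|a_i|^2\le C$ under both laws.

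Bounded variation gives $\|\nu_+-\nu_-\|_1\le C\eta$. Given the meetings and all seeds, a view contains $|I_i(\tau)|$ independent initial states. Its two laws are therefore at $L_1$ distance at most $Ce^{\rho\tau}\eta$. Writing $\alpha_\pm=\mathbb E_\pm\bar a$, we obtain from (13)
$$
|\alpha_+-\alpha_-|^2\le C\rho^{-1/2}\log\rho.
$$

Let $\psi(t)=\min_{t'}\{\max(t',0)+\frac12(t-t')^2\}$. This function is convex, nondecreasing, and positive for $t>0$. Comparison with $e_\pm$ gives $\Phi_{h_\pm}(e)\ge\pm\eta v^T(e_\pm-e)$. Since also $\Phi_{h_\pm}\ge0$,
$$
G_{h_\pm}(a)\ge\eta\,\psi\big(\pm v^T(e_\pm-a)\big).
$$
By (12) and Jensen's inequality,
$$
\mathrm{Reg}(\nu_+)+\mathrm{Reg}(\nu_-)\ge2\eta\,\psi\Big(\frac{|e_+-e_-|-|\alpha_+-\alpha_-|}2\Big)-C\varepsilon_N.
$$
Since $\varepsilon_N\le1/\rho$, this is at least $c\log\rho/\rho$ for large $\rho$. ∎

## V. A Binary Choice Example

Consider identical scalar agents with $A=0$, $B=1$, destinations $\pm1$, and $M_1=M_2=M$. Let $\nu$ be uniform on $[-\sigma,\sigma]$, and let $\omega=|1-Z|$. Define
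$$
w(\omega)=\frac{\tanh(\omega T\sqrt{q/r})}{\omega\sqrt{qr}},\qquad w(0)=\frac Tr,\qquad\chi=\cosh(T\sqrt{q/r}),\qquad\kappa_*=\frac{1-\sigma/\chi}{w(1)+1/M}.
$$
Then $\bar D(0,e)=e^2/(2w(\omega))$. Up to a function of $x$, $D(x,e)$ equals $(e-x/\chi)^2/(2w(1))$.

Let $\pi\in\{\pm1\}$ be an agent's destination, and put $m=\mathbb E\pi$. We have $\mathbb E(e+Y-\pi)^2=(e-m)^2+\mathbb E(Y-\pi+m)^2$. Pointwise minimization gives a centered $Y$ and, up to a constant, the deviation cost
$$
\frac{\mathbb E(X/\chi-\pi+m)^2}{2(w(1)+1/M)}.
$$
Given $m$, a threshold rule maximizes $\mathbb E[X\pi]$, with value $\sigma(1-m^2)/2$. Hence, for a constant $c_0$,
$$
F(e)=c_0+\frac{e^2}{2w(\omega)}+\min_{|m|\le1}\Big\{\frac M2(e-m)^2+\frac{\kappa_*}2(1-m^2)\Big\}.\tag{15}
$$

**Theorem 12.** Let $Z\in\mathbb R^{n\times n}$ satisfy $L\not\succeq0$, and let $q,r,M,T>0$. There is an instance with $A=0$, $B=I$, two destinations and $\nu$ uniform on a cube, such that $\Gamma(\nu)>0$. All three conclusions of Theorem 11 apply to it.

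*Proof.* The matrix $(I-Z)^T(I-Z)=I+L$ has a unit eigenvector $v$ with eigenvalue $\omega^2<1$. Take destinations $\pm v$ and a cube of side $2\sigma$ aligned with an orthonormal eigenbasis containing $v$. The problem separates along this basis, and its component along $v$ is (15).

Put $\kappa_0=1/(w(\omega)+1/M)$. Since $w$ is strictly decreasing, $\kappa_0<\kappa_*<M$ for small $\sigma$. The function (15) is even, equals $c_0+\kappa_*/2$ at zero, and has minimum $c_0+\kappa_0/2$. It is therefore not convex. ∎

For a scalar swarm attracted to its own mean, we can compute the limit at every scale of communication.

**Theorem 13.** In the scalar instance, let $Z=r=1$ and $\kappa(t)=1/(T-t+1/M)$. Suppose $\kappa_*>\kappa(0)$, and let $\mathcal P=\{\nu_s:|s|\le S\}$ with $S$ sufficiently large. If $N,\rho\to\infty$ and $\log N/\rho\to\tau\in[0,\infty]$, then
$$
R(N,\rho)\longrightarrow\frac12\Big(\min\big\{\kappa_*,\ \kappa(\min\{\tau,T\})\big\}-\kappa(0)\Big).
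$$

*Proof.* The case $\tau=0$ follows from Theorem 3, so let $\tau>0$.

*Lower bound.* Fix $0<t<\min\{\tau,T\}$. Among paths with given values at $0,t,T$, the piecewise linear one minimizes $\bar\ell$. Hence $\eta=1/(T-t)-1/T$ is admissible for $t$. With $e_0=h_0=0$, (15) gives
$$
G_0(0)=\tfrac12\big(\min\{\kappa_*,\kappa(t)\}-\kappa(0)\big).
$$
Apply Lemma 9, where $\gamma\to0$, and let $t\uparrow\min\{\tau,T\}$.

*Splitting.* Replacing $\kappa_*$ by $\kappa(0)$ in (15) makes the minimized expression, including the term $e^2/(2T)$, jointly convex in $(e,m)$. It lowers $F$ by at most $(\kappa_*-\kappa(0))/2$. So $\Gamma(\nu)\le(\kappa_*-\kappa(0))/2$, and Theorem 6 gives the same asymptotic bound on $R$. This settles $\tau\ge T$, since $\kappa_*<M=\kappa(T)$.

*Waiting.* Let $\tau<T$, and put $t_1=\epsilon\tau$ and $t_2=(1+2\epsilon)\tau<T$. At time $t_1$, agent 1 chooses $\pi$ to be the sign of its sample mean $\hat s$, and starts spreading it.

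For fixed $\delta>0$, the time for $K$ to reach $(1-\delta)N$ has mean at most $(\log N+C_\delta)/\rho$ and variance at most $C/\rho^2$, by (3). So the expected fraction of agents that know $\pi$ at time $t_2$ tends to one. The others use $\pi=1$.

The ideal control is the sum of two open loop controls. The first is generated from the initial state $s$ by the feedback $-\kappa(t)y$ before $t_2$ and $-\kappa(t)(y-\pi)$ afterwards. The second minimizes $\ell+\frac M2y(T)^2$ from $x_i^0-s$. Each agent replaces $s$ by its current sample mean. As in Theorem 6, these substitutions change the expected per agent cost by $o(1)$, uniformly in $s$.

Completing the square shows that this cost is at most
$$
c_0+\frac{\kappa(0)}2\,\mathbb E(s-\pi)^2+\frac12\int_0^{t_2}\kappa(t)^2dt+o(1).
$$
On the other hand, (10), (15) and $\kappa_*>\kappa(0)$ give $F_*(\nu_s)=c_0+\frac{\kappa(0)}2(|s|-1)^2$. When the sign is wrong, the extra cost is $2\kappa(0)|s|\le2\kappa(0)|\hat s-s|$, whose expectation tends to zero. Since $\kappa'=\kappa^2$, the regret is at most $\frac12(\kappa(t_2)-\kappa(0))+o(1)$. Let $\epsilon\to0$. ∎

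## VI. Conclusion

We studied cooperative collective choice when the population distribution must be learned during the motion. With bounded densities, a communication rate independent of the population size gives small regret if $L\succeq0$, or if the agents share a random seed. Otherwise, a rate growing faster than $\log N$ can be necessary. For identical controllable agents and a wide range of unknown locations, the loss under slow but diverging communication is the planner's largest duality gap. In the binary example, the swarm pays the smaller of the cost of splitting and the cost of waiting for one decision to spread.

The exact formula is proved only for identical agents, and the limit at all communication scales only for the example. Our protocols are not designed to be computationally efficient. It would be of interest to extend the formula to heterogeneous populations, and to meetings that depend on the agents' positions.

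## References

[1] D. McFadden, "Conditional logit analysis of qualitative choice behavior," in *Frontiers in Econometrics*, Academic Press, 1974.

[2] W. A. Brock and S. N. Durlauf, "Discrete choice with social interactions," *Rev. Econ. Stud.*, vol. 68, 2001.

[3] M. Huang, P. E. Caines, and R. P. Malhamé, "Social optima in mean field LQG control: Centralized and decentralized strategies," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] R. Salhab, J. Le Ny, and R. P. Malhamé, "Dynamic collective choice: Social optima," arXiv:1606.05272, 2016.

[5] N. Toumi, R. Malhamé, and J. Le Ny, "Social optima of a linear quadratic collective choice model under congestion," arXiv:2403.10612, 2024.

[6] A. C. Kizilkale and P. E. Caines, "Mean field stochastic adaptive control," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[7] Y. Jin, H. Wang, W. Yao, and X. Zhang, "Initial error tolerant distributed mean field control under partial and discrete information," arXiv:2504.04938, 2025.

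[8] P. Benjamin and A. Abate, "Networked communication for decentralised cooperative agents in mean-field control," arXiv:2503.09400, 2025.

[9] S. Sanjari, N. Saldi, and S. Yüksel, "Optimality of independently randomized symmetric policies for exchangeable stochastic teams with infinitely many decision makers," *Math. Oper. Res.*, vol. 48, 2023.

[10] R. Karp, C. Schindelhauer, S. Shenker, and B. Vöcking, "Randomized rumor spreading," in *Proc. FOCS*, 2000.

[11] L. Lamport, "Buridan's principle," *Found. Phys.*, vol. 42, 2012.

[12] Z. Chase, S. Moran, and A. Yehudayoff, "Stability and replicability in learning," in *Proc. FOCS*, 2023.

[13] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," in *Proc. STOC*, 2022.

[14] M. Bun et al., "Stability is stable: Connections between replicability, privacy, and adaptive generalization," in *Proc. STOC*, 2023.

[15] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, vol. 1, 1976.

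[16] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR-Izv.*, vol. 7, 1973.

[17] A. N. Kolmogorov and V. M. Tikhomirov, "$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[18] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989.

[19] G. Last and M. D. Penrose, "Martingale representation for Poisson processes with applications to minimal variance hedging," *Stochastic Process. Appl.*, vol. 121, 2011; arXiv:1001.3972.
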